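# ROBUST COUNTERPARTS OF CONIC-QUADRATIC PROBLEMS WITH COUPLED UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a conic-quadratic constraint whose data depend affinely on a perturbation from a bounded intersection of $K$ ellipsoids centered at the origin. Ben-Tal, Nemirovski, and Roos bounded the conservativeness of a semidefinite approximation of its robust counterpart in two cases: the constraint is convex quadratic, or its two sides are perturbed independently. We remove this restriction. For an arbitrary constraint, an explicit semidefinite system of polynomial size has level of conservativeness at most $\sqrt{1+2\ln(2K)}$. For box uncertainty the level is at most $\frac34\sqrt\pi\approx1.33$, which is below the value $\pi/2$ known in the two special cases. A refinement, of polynomial size for each fixed $\varepsilon>0$, attains $\sqrt{\pi/2}+\varepsilon$ for the box. No constant below $\sqrt{\pi/2}$ is attainable in polynomial time unless P = NP. For convex quadratic constraints with box uncertainty, the worst-case level of the original counterpart is shown to be exactly $\sqrt{\pi/2}$.

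**Key words.** robust optimization, conic-quadratic programming, approximate S-lemma, Lorentz-positive maps

**AMS subject classifications.** 90C17, 90C22

## 1. Introduction

A conic-quadratic problem minimizes a linear function of $x\in\mathbb R^n$ under constraints

$$\|Ax+b\|\le a^Tx+\beta,\qquad A\in\mathbb R^{M\times n}.\tag{CQ}$$

Robust feasibility is checked constraint by constraint, so we consider a single one.

### 1.1. Uncertainty in conic-quadratic constraints

Let $(A,b,a,\beta)$ be an affine function of a perturbation $y$ that ranges over

$$V=\{y\in\mathbb R^L:\ y^TQ_ky\le1,\ k=1,\dots,K\},\qquad 0\ne Q_k\succeq0,\quad \sum_kQ_k\succ0.\tag{1.1}$$

These assumptions hold throughout. The box $B=[-1,1]^L$ is the case $K=L$, $y^TQ_ky=y_k^2$. The uncertainty is *sidewise* if the two sides of (CQ) are perturbed independently. We call the general case, in which one perturbation may act on both sides, *coupled*. An uncertain convex quadratic constraint $\|w\|^2\le\sigma$ is a particular coupled constraint, namely $\|(2w,\sigma-1)\|\le\sigma+1$.

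### 1.2. Approximate counterparts and their conservativeness

Let $\mathcal X_\rho$ be the set of $x$ that satisfy the constraint for all $y\in\rho V$. Following [5], a conic system in $x$ and auxiliary variables is an *approximate robust counterpart* if its projection $\hat{\mathcal R}$ onto the $x$-space lies in $\mathcal X_1$. Its *level of conservativeness* is

$$\Omega=\inf\{\rho\ge1:\ \mathcal X_\rho\subseteq\hat{\mathcal R}\}.$$

### 1.3. Known and new bounds

Ben-Tal, Nemirovski, and Roos [5, Theorems 2.4, 2.5, and 3.5] treated convex quadratic constraints and sidewise conic-quadratic constraints. Their counterparts satisfy

$$\Omega\le\Big(2\ln\Big(6\sum_k\operatorname{rank}Q_k\Big)\Big)^{1/2}\ \text{ in general},\qquad \Omega\le\frac\pi2\ \text{ for the box}.\tag{1.2}$$

Rank-free bounds of order $\sqrt{\ln K}$ for these cases appear in [4]. For homogeneous quadratic maximization, see also [11, Theorem 2.1].

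Less is known about coupled uncertainty. For one ellipsoid, Hildebrand's description of the Lorentz-positive maps [10] gives an exact semidefinite counterpart; recent applications of that description are in [9]. For several ellipsoids, Boni, Ben-Tal, and Nemirovski [7] formulated an approximate counterpart. Other approximations, for norm-bounded or polyhedral uncertainty, are given in [6, 17]. We know of no guarantee like (1.2) for an explicit counterpart in the coupled case. The obstacle is that the approximate S-lemma of [5], applied to the square of (CQ), gives a condition that is not jointly convex in $x$ and the multipliers.

We use matrix multipliers in place of scalar ones. The resulting system is the lowest level of the matrix sum-of-squares scheme of Scherer and Hol [16], and our contribution is its analysis. With

$$\kappa=\sqrt{\pi/2}\approx1.253,\qquad \rho_K=\sqrt{1+2\ln(2K)},$$

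we prove the following upper bounds on $\Omega$.

| Perturbation set | Quadratic or sidewise (counterparts of [5]) | Coupled (section 3) |
|---|---|---|
| any set (1.1) | $\rho_K$ | $\rho_K$ |
| commuting $Q_k$ | $\kappa$ | $\frac54\kappa<\frac\pi2$ |
| box | $\kappa$, sharp | $\frac34\sqrt\pi$ |
| box, $r$ rounds of refinement | | $\kappa+(r+1)^{-1/2}$ |

Since $\rho_K^2=2\ln(2\sqrt e\,K)$ and $2\sqrt e<6$, both estimates (1.2) extend, with smaller constants, to all conic-quadratic constraints. The value $\rho_K$ itself comes from a routine sharpening of the rounding in [5, 12]. The new points are the last column and the constant $\kappa$ in the presence of nominal terms. The price of coupling is a linear matrix inequality (LMI) of order $(L+1)(M+1)$ instead of $L+M+1$.

### 1.4. Outline and conventions

Section 2 treats quadratic constraints. Section 3 treats coupled constraints for one ellipsoid, for several ellipsoids, and for the box. The probabilistic lemmas are proved in the appendix.

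Gaussian vectors may be degenerate and may have nonzero mean. A Gaussian vector $\eta\in\mathbb R^L$ is *admissible* if $\mathbb E\,\eta^TQ_k\eta\le1$ for all $k$.

## 2. Approximate counterparts of uncertain quadratic constraints

Write an uncertain convex quadratic constraint as

$$q(y):=\|w^0+Wy\|^2-\sigma_0-2s^Ty\le0\qquad\forall y\in V,$$

where $w^0,W,\sigma_0,s$ are affine in $x$. The counterpart of [5, Theorem 2.3] is

$$\lambda\ge0,\qquad\begin{bmatrix}\sigma_0-\sum_k\lambda_k&s^T&(w^0)^T\\ s&\sum_k\lambda_kQ_k&W^T\\ w^0&W&I\end{bmatrix}\succeq0.\tag{2.1}$$

By a Schur complement, this LMI says that $q(y)\le\sum_k\lambda_k(y^TQ_ky-1)$ for all $y\in\mathbb R^L$.

**Theorem 2.1.** *The counterpart (2.1) has $\Omega\le\rho_K$. If the $Q_k$ commute, then $\Omega\le\kappa$. The supremum of $\Omega$ over all instances with box uncertainty equals $\kappa$.*

*Proof.* By Lemma A.1, (2.1) is solvable whenever $\mathbb Eq(\eta)\le0$ for all admissible $\eta$. By Lemma A.2 this holds if $q\le0$ on $\rho_KV$. For commuting $Q_k$, Lemma A.4 shows that $q\le0$ on $\kappa V$ is enough.

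For sharpness, consider $\|x_1Wy\|^2\le x_2$ on the box, at points with $x_1=1$. It gives

$$\Omega^2\ge\frac{\min\{\sum_\ell\lambda_\ell:\ \operatorname{diag}(\lambda)\succeq W^TW\}}{\max_{y\in B}\|Wy\|^2}.$$

The supremum of this ratio over all $W\ne0$ is $\pi/2$. This is the sharpness of Nesterov's bound [13], which goes back to Grothendieck; see [1]. □

The same bounds hold for the sidewise counterpart [5, Theorem 3.3] of $\|w^0+Wy\|\le\tau$, where $\tau$ does not depend on $y$. For $\tau>0$ that LMI is equivalent to (2.1) with $\sigma_0=\tau^2$, $s=0$, and rescaled multipliers. For $\tau=0$, robust feasibility forces $w^0=0$ and $W=0$, and zero multipliers suffice.

## 3. Approximate counterparts of coupled conic-quadratic constraints

Let $\mathbf L=\{(\tau,w)\in\mathbb R\times\mathbb R^M:\tau\ge\|w\|\}$ and $\mathbf e=(1,0)\in\mathbf L$. We identify a matrix $Z=(z^0,\dots,z^L)\in\mathbb R^{(M+1)\times(L+1)}$ with the affine map

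$$z(y)=(\tau(y),w(y))=z^0+\sum_{\ell=1}^Ly_\ell z^\ell .$$

For $U\subseteq\mathbb R^L$ put $\mathcal P(U)=\{Z: z(y)\in\mathbf L\ \ \forall y\in U\}$. Then

$$\mathcal X_\rho=\{x:\ Z[x]\in\mathcal P(\rho V)\},$$

where $Z[x]$ is affine in $x$. The arrow matrix

$$\mathcal A(\tau,w)=\begin{bmatrix}\tau&w^T\\ w&\tau I_M\end{bmatrix}$$

is positive semidefinite exactly when $(\tau,w)\in\mathbf L$.

Let $\mathcal C$ be the convex cone of those $Z$ for which there are $(M+1)\times(M+1)$ matrices $\Lambda_k$ and $G_{ij}$ such that

$$\begin{aligned}
&\Lambda_1,\dots,\Lambda_K\succeq0,\qquad [G_{ij}]_{i,j=0}^L\succeq0,\qquad G_{00}+\sum_k\Lambda_k=\mathcal A(z^0),\\
&G_{0i}+G_{i0}=\mathcal A(z^i),\qquad G_{ij}+G_{ji}=2\sum_k(Q_k)_{ij}\Lambda_k\qquad(1\le i,j\le L).
\end{aligned}\tag{3.1}$$

The off-diagonal blocks $G_{ij}$ need not be symmetric. Comparing coefficients, $Z\in\mathcal C$ if and only if there is a polynomial identity

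$$\zeta^T\mathcal A(z(y))\zeta=S(y,\zeta)+\sum_k(1-y^TQ_ky)\,\zeta^T\Lambda_k\zeta,\qquad\Lambda_k\succeq0,\tag{3.2}$$

in which $S$ is a sum of squares of polynomials that are linear in $\zeta$ and affine in $y$. The right-hand side is nonnegative for $y\in V$, so $\mathcal C\subseteq\mathcal P(V)$. This proves the following.

**Theorem 3.1.** *The system (3.1) with $Z=Z[x]$ is an approximate robust counterpart of (CQ).*

### 3.1. A single ellipsoid

Hildebrand [10] proved that this case has an exact LMI description. We need exactness of the particular form (3.2), and we prove it directly.

**Theorem 3.2.** *Let $Q\succeq0$, and suppose that $z(y)\in\mathbf L$ whenever $y^TQy\le1$. Then*

$$\zeta^T\mathcal A(z(y))\zeta=S(y,\zeta)+(1-y^TQy)\,\zeta^T\Lambda\zeta\tag{3.3}$$

*for some $\Lambda\succeq0$ and some $S$ as in (3.2). In particular, (3.1) is exact for $K=1$.*

*Proof.* Since $\mathbf L$ contains no line, $z$ is constant along $\ker Q$. Hence $z(y)=\tilde z(Q^{1/2}y)$, where $\tilde z(u)=z((Q^{1/2})^\dagger u)$ maps the unit ball into $\mathbf L$. So we may assume $Q=I$. Call a polynomial *certified* if it has the form on the right of (3.3). Sums of certified polynomials are certified.

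*Step I.* Write $y=(y_1,y')$ and $p_\pm=1\pm y_1$. For $\alpha\in\mathbb R$ and $\beta\in\mathbb R^{L-1}$ let

$$H_\pm(\alpha,\beta)=p_\pm\alpha^2+2\alpha\beta^Ty'+p_\mp\|\beta\|^2 .$$

Expansion and Lagrange's identity give

$$\begin{aligned}2H_\pm(\alpha,\beta)={}&(p_\pm\alpha+\beta^Ty')^2+\|\alpha y'+p_\mp\beta\|^2+\sum_{i<j}(\beta_iy'_j-\beta_jy'_i)^2\\&+(1-\|y\|^2)(\alpha^2+\|\beta\|^2).\end{aligned}$$

Thus $H_\pm(\alpha,\beta)$ is certified when $\alpha$ and $\beta$ are linear in $\zeta$. Taking $\beta=0$ shows that $p_\pm R(\zeta)$ is certified for every positive semidefinite quadratic form $R$.

*Step II.* By the S-lemma, there are $\mu\ge0$ and an affine map $v$ with

$$\tau(y)^2-\|w(y)\|^2-\mu(1-\|y\|^2)=\|v(y)\|^2 .$$

It suffices to certify the arrow form of $(\tau,(w,v))$, because the original form is recovered by setting the additional coordinates of $\zeta$ to zero. We may therefore assume $v=0$. After an orthogonal change of $y$,

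$$\tau=a_+p_++a_-p_-,\qquad w=p_+u_++p_-u_-+Uy',\qquad a_\pm\ge0 .$$

The identity $\tau^2-\|w\|^2=\mu(p_+p_--\|y'\|^2)$ holds on the hyperplane $p_++p_-=2$. By homogeneity it holds for all $(p_+,p_-,y')$. Comparing coefficients, we find unit vectors $n_\pm$ such that

$$u_\pm=a_\pm n_\pm,\qquad U^Tu_\pm=0,\qquad U^TU=\mu I,\qquad \mu=a_+a_-\|n_+-n_-\|^2 .$$

Write $\zeta=(\zeta_0,\bar\zeta)$ and $s_\pm=\bar\zeta+\zeta_0n_\pm$. Then

$$\zeta^T\mathcal A(z(y))\zeta=a_+p_+\|s_+\|^2+a_-p_-\|s_-\|^2+2\zeta_0\bar\zeta^TUy'.\tag{3.4}$$

*Step III.* If $\mu=0$, then $U=0$, and (3.4) is certified by Step I. Let $\mu>0$, so that $a_\pm>0$. Set

$$d=\frac{n_+-n_-}{\|n_+-n_-\|},\qquad J=\frac U{\sqrt\mu},\qquad\alpha_\pm=d^Ts_\pm,\qquad\beta=J^T\bar\zeta=J^Ts_\pm .$$

The matrix $[d,J]$ has orthonormal columns. Hence the forms $R_\pm=\|s_\pm\|^2-\alpha_\pm^2-\|\beta\|^2$ are positive semidefinite. Also $\sqrt\mu\,\zeta_0=\sqrt{a_+a_-}\,(\alpha_+-\alpha_-)$. Therefore (3.4) equals

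$$H_+(\sqrt{a_+}\,\alpha_+,\sqrt{a_-}\,\beta)+H_-(\sqrt{a_-}\,\alpha_-,-\sqrt{a_+}\,\beta)+a_+p_+R_++a_-p_-R_-,$$

and every term is certified. □

### 3.2. An intersection of ellipsoids

For $\lambda\in\mathbb R_+^K$ define

$$E_\lambda=\Big\{y:\sum_k\lambda_k(1-y^TQ_ky)\ge0\Big\}\supseteq V,\qquad \mathcal D=\operatorname{conv}\bigcup_{\lambda\ge0}\mathcal P(E_\lambda).$$

The union is unchanged if we require $\sum_k\lambda_k=1$. For such $\lambda$, Theorem 3.2 with $Q=\sum_k\lambda_kQ_k$ yields (3.2) with $\Lambda_k=\lambda_k\Lambda$. Thus the matrix multipliers absorb the choice of the enclosing ellipsoid, and

$$\mathcal D\subseteq\mathcal C\subseteq\mathcal P(V).\tag{3.5}$$

We need two properties of $\mathcal D$.

*Closedness.* Suppose that $Z_j\in\mathcal P(E_{\lambda_j})$, $Z_j\to Z$, and $\lambda_j\to\lambda$ in the simplex. A point with $\sum_k\lambda_ky^TQ_ky<1$ lies in $E_{\lambda_j}$ for large $j$, and such points are dense in $E_\lambda$. So $Z\in\mathcal P(E_\lambda)$, and the union is a closed cone. It lies in the closed pointed convex cone $\mathcal P(V)$, which has a compact base. Hence its convex hull $\mathcal D$ is closed.

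*Invariance.* The cones $\mathcal P(U)$ and $\mathcal D$ are invariant under $Z\mapsto TZ$ for every linear automorphism $T$ of $\mathbf L$. The group of these automorphisms is closed under transposition and acts transitively on $\operatorname{int}\mathbf L$.

Consequently, to prove $\mathcal P(\rho V)\subseteq\mathcal D$ it suffices to treat matrices with $z^0=\mathbf e$. Indeed, one adds $\epsilon\mathbf e$ to $z^0$, applies an automorphism, and lets $\epsilon\downarrow0$.

**Lemma 3.3.** *Suppose that $\tau\ge0$ on $V$ and that $\mathbb E\|w(\eta)\|^2\le\mathbb E\tau(\eta)^2$ for all admissible $\eta$. Then $Z\in\mathcal D$.*

*Proof.* Lemma A.1 gives $\lambda\ge0$ with

$$\tau(y)^2-\|w(y)\|^2\ge\sum_k\lambda_k(1-y^TQ_ky)\qquad\forall y .$$

If $\lambda\ne0$, the right-hand side is positive on a convex set that contains $0$ and has closure $E_\lambda$. On this set $\tau$ does not vanish, so it is positive. Hence $Z\in\mathcal P(E_\lambda)$.

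If $\lambda=0$, then $\|w\|\le|\tau|$ everywhere. The mean of an admissible $\eta$ lies in $V$, so $\mathbb E\tau(\eta)\ge0$. Lemma A.1, applied to $-\tau$, gives $\lambda'\ge0$ such that $\tau\ge0$ on $E_{\lambda'}$. Then $Z\in\mathcal P(E_{\lambda'})$. □

**Theorem 3.4.** *For every constraint (CQ) with data affine in $y$ and every set (1.1), the counterpart (3.1) has*

$$\Omega\le\sqrt{1+2\ln(2K)} .$$

*If the $Q_k$ commute, then $\Omega\le\frac54\sqrt{\pi/2}$.*

*Proof.* Let $Z\in\mathcal P(\rho_KV)$. The quadratic function $\|w\|^2-\tau^2$ is nonpositive on $\rho_KV$. Lemmas A.2 and 3.3 give $Z\in\mathcal D\subseteq\mathcal C$.

Now let the $Q_k$ commute, and let $Z\in\mathcal P(\frac54\kappa V)$ with $z^0=\mathbf e$. Then $\tau=1+c^Ty$ and $w=Wy$ for some $c$ and $W$. By symmetry of $V$ and scaling,

$$\|Wy\|+|c^Ty|\le\tfrac45\qquad\forall y\in\kappa V .$$

Given an admissible $\eta$, take the random $y\in\kappa V$ of Lemma A.4. Put $u=|c^T\mathbb E\eta|$, so that $u\le\mathbb E|c^Ty|\le\frac45$. Then

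$$\mathbb E\|W\eta\|^2\le\mathbb E\|Wy\|^2\le\tfrac45\big(\tfrac45-u\big)=(1-u)^2-\big(u-\tfrac35\big)^2\le\mathbb E\tau(\eta)^2 .$$

Lemma 3.3 completes the proof. □

*Remark 3.5.* In [5] the right-hand side has its own perturbation, drawn from a bounded, strictly feasible semidefinite representable set that contains zero. Such a term can be added to our model. One subtracts a new variable from $\tau$ and requires it to dominate the largest decrease that this term can cause. That requirement has an exact LMI form [5, Theorem 3.1], so all upper bounds of this section persist. Thus the coupled model covers both settings of [5].

*Remark 3.6.* The order $\sqrt{\ln K}$ cannot be improved for (3.1). Let $u_1,\dots,u_K$ be a $1$-net of the unit sphere of $\mathbb R^L$ with $K\le3^L$, and let $Q_k=u_ku_k^T$. Then $\|y\|\le2$ on $V$, so $x=2\rho$ belongs to $\mathcal X_\rho$ for the constraint $\|y\|\le x$. In (3.2) substitute $y=\sqrt{L/3}\,\theta$ and $\zeta=(1,-\theta)$, with $\theta$ uniform on the sphere. We have

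$$\mathbb E\,(1-y^TQ_ky)\zeta\zeta^T=\operatorname{diag}\Big(\frac23,\ \frac IL-\frac{I+2u_ku_k^T}{3(L+2)}\Big)\succeq0 .$$

Taking expectations in (3.2) gives $x\ge\sqrt{L/3}$. Hence $\Omega\ge\sqrt{L/12}\ge\frac14\sqrt{\ln K}$.

### 3.3. The box

From now on $V=B$. We work with the dual cone $\mathcal D^*$, writing $Y=(\xi^0,\dots,\xi^L)$ and $\langle Z,Y\rangle=\sum_{\ell=0}^L(z^\ell)^T\xi^\ell$.

For $z\in\mathbf L$, the maps $y\mapsto(1\pm y_\ell)z$ belong to $\mathcal D$. Therefore

$$\xi^0\pm\xi^\ell\in\mathbf L\qquad(Y\in\mathcal D^*,\ \ell=1,\dots,L).\tag{3.6}$$

In particular, the first coordinate of $\xi^0$ is positive unless $Y=0$. We call $Y$ *normalized* if this coordinate equals $1$.

**Lemma 3.7.** *Let $Y\in\mathcal D^*$ be normalized. Then*

$$\xi^0=(1,\bar g),\qquad\xi^\ell=(m_\ell,\ m_\ell\bar g+a_\ell v_\ell),\qquad a_\ell=\sqrt{1-m_\ell^2},\tag{3.7}$$

*where $\|\bar g\|^2+\|v_\ell\|^2\le1$, and $v_\ell=0$ if $a_\ell=0$. Moreover, there are a random vector $\omega\in\mathbf L$ and standard normal variables $\gamma_1,\dots,\gamma_L$, not necessarily independent, such that*

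$$\mathbb E[\omega\mid\gamma_\ell]=\Big(1+\bar g^Tv_\ell\,\gamma_\ell+\tfrac12\|v_\ell\|^2(\gamma_\ell^2-1),\ \ \bar g+v_\ell\gamma_\ell\Big).\tag{3.8}$$

*In particular, $\mathbb E\omega=\xi^0$.*

*Proof.* Let $\mathcal M$ be the set of matrices $\mathbb E\binom1g\binom1\eta^T$, where $(g,\eta)\in\mathbb R^M\times\mathbb R^L$ is Gaussian, $\mathbb E\|g\|^2\le1$, and $\mathbb E\eta_\ell^2\le1$ for all $\ell$. This set is compact and convex, being a projection of a compact convex set of moment matrices.

Suppose $Y\notin\mathcal M$. Then some $Z$ has $\langle Z,Y\rangle<0$ and $\langle Z,\cdot\rangle\ge0$ on $\mathcal M$; the separating constant is absorbed in the first coordinate of $z^0$. Lemma A.1 gives $\lambda_0\ge0$ and $\lambda\ge0$ with

$$\tau(y)+g^Tw(y)\ge\lambda_0(1-\|g\|^2)+\sum_\ell\lambda_\ell(1-y_\ell^2)\qquad\forall g,y .$$

Minimizing over $\|g\|\le1$ shows that $Z\in\mathcal P(E_\lambda)$. This contradicts $Y\in\mathcal D^*$.

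So $Y$ is represented by some $(g,\eta)$. Adding independent centered Gaussian noise to $\eta$, we may assume $\mathbb E\eta_\ell^2=1$. Write $\eta_\ell=m_\ell+a_\ell\gamma_\ell$, taking $\gamma_\ell$ independent of everything else if $a_\ell=0$. Put $\bar g=\mathbb Eg$ and $v_\ell=\mathbb E\gamma_\ell g$. Then $g-\bar g-v_\ell\gamma_\ell$ is centered and independent of $\gamma_\ell$. This gives (3.7) and the norm bound. It also gives (3.8) for

$$\omega=\Big(1+\tfrac12\big(\|g\|^2-\mathbb E\|g\|^2\big),\ g\Big).$$

The first coordinate of $\omega$ is at least $\frac12(1+\|g\|^2)\ge\|g\|$, so $\omega\in\mathbf L$. □

**Theorem 3.8.** *For every constraint (CQ) with data affine in $y\in B$, the counterpart (3.1) has $\Omega\le\frac34\sqrt\pi$.*

*Proof.* Let $\rho=\frac34\sqrt\pi$, $Z\in\mathcal P(\rho B)$, and $Y\in\mathcal D^*$. Since $\mathcal D$ is closed, it suffices to show $\langle Z,Y\rangle\ge0$. Adding $\epsilon\mathbf e$ to $\xi^0$ keeps $Y$ in $\mathcal D^*$, so we may assume $\xi^0\in\operatorname{int}\mathbf L$. Replacing $(Z,Y)$ by $(T^{-T}Z,TY)$ for a suitable automorphism $T$, we may assume $\xi^0=\mathbf e$.

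Apply Lemma 3.7, now with $\bar g=0$. Fix $\ell$, and put $u=|m_\ell|$ and $s=\frac12\|v_\ell\|^2$. By (3.6), $u+a_\ell\|v_\ell\|\le1$. Hence

$$\|v_\ell\|^2\le\frac{1-u}{1+u},\qquad1-s\ge\frac{1+3u}{2(1+u)} .$$

Let $y_\ell=f(\gamma_\ell)$, where $f$ is the function of Lemma A.3 for $(m_\ell,s)$. By (3.8),

$$\mathbb E\,y_\ell\omega=(m_\ell,a_\ell v_\ell)=\xi^\ell .$$

The same lemma gives

$$\frac{y_\ell^2}{\kappa^2}\le1-u^2+\frac{4u^2(1+u)^2}{(1+3u)^2}=1+u(1-u)\,\frac{u(3+5u)}{(1+3u)^2}\le1+\frac14\cdot\frac12 .$$

In the last step we used $(1+3u)^2-2u(3+5u)=1-u^2\ge0$. Thus $y_\ell^2\le9\pi/16=\rho^2$ for every $\ell$, and so $z(y)\in\mathbf L$. By self-duality of $\mathbf L$,

$$\langle Z,Y\rangle=\mathbb E\,z(y)^T\omega\ge0.\qquad\square$$

### 3.4. Approaching the optimal constant for the box

The constant $\kappa$ is a barrier for every tractable counterpart. Briët, Regev, and Saket [8] proved that approximating the maximum of a positive semidefinite quadratic form over $B$ within any constant factor below $\pi/2$ is NP-hard. For the constraint $\|Wy\|\le x$, the infimum of $x$ over a counterpart lies between $\max_B\|Wy\|$ and $\Omega\max_B\|Wy\|$. So, unless P = NP, counterparts that can be built and optimized over in polynomial time cannot guarantee a constant level below $\kappa$.

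To approach this barrier we apply the disjunctive operation of Balas, Ceria, and Cornuéjols [2]. Let $T_\ell^\pm Z$ be the affine map obtained from $z(y)$ by fixing $y_\ell=\pm1$, still regarded as a map on $\mathbb R^L$. Define

$$\mathcal C_0=\mathcal C,\qquad\mathcal C_{r+1}=\sum_{\ell=1}^L\{Z:\ T_\ell^+Z\in\mathcal C_r,\ T_\ell^-Z\in\mathcal C_r\}.\tag{3.9}$$

The cone $\mathcal C_r$ is described by $(2L)^r$ copies of (3.1), linked by linear equations. The proof below adapts the conditioning argument of [3, 15].

**Theorem 3.9.** *For every constraint (CQ) with data affine in $y\in B$ and every integer $r\ge0$, the condition $Z[x]\in\mathcal C_r$ is an approximate robust counterpart with*

$$\Omega\le\sqrt{\frac\pi2}+\frac1{\sqrt{r+1}} .$$

*Proof.* If both $T_\ell^\pm Z$ lie in $\mathcal P(B)$, then so does $Z$, by convexity of $\mathbf L$. Hence $\mathcal C_r\subseteq\mathcal P(B)$.

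*Step I (auxiliary cones).* Define $\mathcal D_r\subseteq\mathcal C_r$ by the recursion (3.9), starting from $\mathcal D_0=\mathcal D$. These cones are invariant under automorphisms of $\mathbf L$. By induction they are closed, being finite sums of closed convex subcones of the closed pointed cone $\mathcal P(B)$.

We claim that $T_\ell^\pm\mathcal D_r\subseteq\mathcal D_r$. For $r=0$, note that $T_\ell^\pm$ maps $\mathcal P(E_\lambda)$ into $\mathcal P(E_{\lambda'})$, where $\lambda'$ is $\lambda$ with its $\ell$th entry set to zero. The inductive step holds because fixing different coordinates commutes, and fixing a coordinate a second time has no effect. It follows that $\mathcal D_r\subseteq\mathcal D_{r+1}$, and hence $\mathcal D_r^*\subseteq\mathcal D^*$.

Recall that $(T^{-1}\mathcal K)^*=T^*\mathcal K^*$ whenever the range of a linear map $T$ meets the interior of a closed convex cone $\mathcal K$. This applies to $T=(T_\ell^+,T_\ell^-)$ and $\mathcal K=\mathcal D_r\times\mathcal D_r$. Indeed, the constant map $\mathbf e$ is fixed by $T_\ell^\pm$, and it is interior to $\mathcal P(E_\lambda)$ for $\lambda>0$. The adjoint of $T_\ell^\pm$ replaces $\xi^\ell$ by $\pm\xi^0$, and it preserves $\mathcal D_r^*$ by the claim. Hence, for each $\ell$, every $Y\in\mathcal D_{r+1}^*$ splits as

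$$Y=Y^++Y^-,\qquad Y^\pm\in\mathcal D_r^*,\qquad\text{column }0\text{ of }Y^\pm=\tfrac12(\xi^0\pm\xi^\ell).\tag{3.10}$$

*Step II (rounding).* Let $\rho=\kappa+(r+1)^{-1/2}$ and $Z\in\mathcal P(\rho B)$. We show that $Z\in\mathcal D_r$. By closedness and invariance we may assume $z^0=\mathbf e$. Then $\tau=1+c^Ty$ with $\|c\|_1\le1/\rho$.

For a normalized $Y\in\mathcal D^*$, the vectors $\bar g$ and $v_\ell$ in (3.7) are determined by $Y$. Put $\nu(Y)=\max_\ell\|v_\ell\|$. Let $y_\ell=f(\gamma_\ell)$, with $f$ from Lemma A.3 for $(m_\ell,0)$. Then $y\in\kappa B$. By (3.8), $\mathbb E\,y_\ell\omega=\xi^\ell+\delta_\ell\mathbf e$, where

$$|\delta_\ell|=\Big|a_\ell\bar g^Tv_\ell+\tfrac12\|v_\ell\|^2\,\mathbb E\,y_\ell(\gamma_\ell^2-1)\Big|\le\|v_\ell\|\big(a_\ell\|\bar g\|+|m_\ell|\,\|v_\ell\|\big)\le\|v_\ell\| .$$

The last step is the Cauchy–Schwarz inequality. Next, $z(y)=(1-\kappa/\rho)\mathbf e+(\kappa/\rho)\,z(\rho y/\kappa)$ and $z(\rho y/\kappa)\in\mathbf L$. Therefore

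$$\langle Z,Y\rangle=\mathbb E\,z(y)^T\omega-\sum_\ell c_\ell\delta_\ell\ \ge\ \frac{\rho-\kappa-\nu(Y)}\rho .\tag{3.11}$$

*Step III (conditioning).* Let $Y_0\in\mathcal D_r^*$ be normalized. We construct random normalized matrices $Y_j\in\mathcal D_{r-j}^*$ for $j\le r$. Given $Y_j$, choose $\ell$ attaining $\nu(Y_j)$, and split $Y_j$ by (3.10). Put $Y_{j+1}=Y^\pm/\pi_\pm$ with probability $\pi_\pm=(1\pm m_\ell)/2$. If $\pi_\pm=0$, then $Y^\pm=0$ by (3.6). Thus $(Y_j)$ is a martingale.

Let $\bar g_j$ be the vector $\bar g$ of $Y_j$. By (3.7) and (3.10), $\bar g_{j+1}=\bar g_j\pm a_\ell v_\ell/(1\pm m_\ell)$. Hence

$$\mathbb E\|\bar g_{j+1}\|^2=\mathbb E\|\bar g_j\|^2+\mathbb E\,\nu(Y_j)^2 .$$

Summing, and using $\|\bar g_r\|^2+\nu(Y_r)^2\le1$, we obtain $\sum_{j=0}^r\mathbb E\,\nu(Y_j)^2\le1$. So some $j$ has $\mathbb E\,\nu(Y_j)\le(r+1)^{-1/2}=\rho-\kappa$. By (3.11),

$$\langle Z,Y_0\rangle=\mathbb E\langle Z,Y_j\rangle\ge0 .$$

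Since $\mathcal D_r$ is closed, $Z\in\mathcal D_r\subseteq\mathcal C_r$. □

Thus, if P ≠ NP, the infimum of the levels attainable by tractable counterparts under box uncertainty is $\sqrt{\pi/2}$, with or without coupling. The systems (3.9) are too large for practical use. We do not know whether (3.1) alone attains $\sqrt{\pi/2}$.

## Appendix. Auxiliary lemmas

**Lemma A.1.** *Let $q,p_1,\dots,p_J$ be polynomials of degree at most two, with $p_j(0)<0$ for all $j$. Suppose that $\mathbb Eq(\eta)\le0$ for every Gaussian $\eta$ that satisfies $\mathbb Ep_j(\eta)\le0$ for all $j$. Then $q\le\sum_j\lambda_jp_j$ everywhere, for some $\lambda\ge0$.*

*Proof.* This is standard duality. The expectations are linear functions of $X=\mathbb E\binom1\eta\binom1\eta^T$, which ranges over the convex set $\{X\succeq0:X_{00}=1\}$. The point mass at $0$ satisfies the constraints strictly. The Lagrange multiplier theorem gives $\lambda\ge0$ with $\mathbb Eq\le\sum_j\lambda_j\mathbb Ep_j$ on the whole set. Apply this to point masses. □

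The next lemma uses the random signs of [5, 12] and a hyperbolic cosine estimate as in [14].

**Lemma A.2.** *If a polynomial $q$ of degree at most two is nonpositive on $\rho_KV$, then $\mathbb Eq(\eta)\le0$ for every admissible $\eta$.*

*Proof.* Let $\eta$ have mean $m$ and covariance $FF^T$, and let $H$ be the matrix of the quadratic part of $q$. Multiplying $F$ on the right by an orthogonal matrix, we make $F^THF$ diagonal. Then every $\epsilon\in\{\pm1\}^L$ satisfies

$$\mathbb Eq(\eta)=\tfrac12\big[q(m+F\epsilon)+q(m-F\epsilon)\big].\tag{A.1}$$

Put $P_k=F^TQ_kF$, $t^2=2\ln(2K)$, and $\psi(s)=\cosh(t\sqrt s)$. The function $\psi$ is convex and increasing on $\mathbb R_+$. For uniformly random $\epsilon$ and a unit vector $u$,

$$\mathbb E\,\psi((u^T\epsilon)^2)=\prod_i\cosh(tu_i)\le e^{t^2/2}.$$

If $P_k\ne0$, then $\epsilon^TP_k\epsilon/\operatorname{Tr}P_k$ is a convex combination of such squares. So, by convexity, some $\epsilon$ satisfies

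$$\sum_{k:P_k\ne0}\psi\Big(\frac{\epsilon^TP_k\epsilon}{\operatorname{Tr}P_k}\Big)\le Ke^{t^2/2}=\tfrac12e^{t^2}<\psi(t^2).$$

For this $\epsilon$ we have $\epsilon^TP_k\epsilon\le t^2\operatorname{Tr}P_k$ for all $k$. Admissibility means $m^TQ_km+\operatorname{Tr}P_k\le1$. Hence

$$\|Q_k^{1/2}(m\pm F\epsilon)\|\le\sqrt{m^TQ_km}+t\sqrt{\operatorname{Tr}P_k}\le\sqrt{1+t^2}=\rho_K .$$

Both terms on the right of (A.1) are therefore nonpositive. □

The last two lemmas combine shifted Gaussian thresholds, as in [15], with the projection argument of Rietz described in [1].

**Lemma A.3.** *Let $\gamma$ be standard normal, $|m|\le1$, $a=\sqrt{1-m^2}$, and $0\le s<1$. There is a function $f$ such that*

$$\mathbb Ef(\gamma)\gamma=a,\qquad\mathbb Ef(\gamma)\big(1+s(\gamma^2-1)\big)=m,\qquad f^2\le\kappa^2\Big(a^2+\frac{m^2}{(1-s)^2}\Big),$$

*and $|\mathbb Ef(\gamma)(\gamma^2-1)|\le|\mathbb Ef(\gamma)|$.*

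*Proof.* If $a=0$, take $f\equiv m$. Otherwise put

$$h(t)=\int_0^te^{-u^2/2}\,du,\qquad d(t)=e^{-t^2/2},\qquad f_t(\gamma)=\kappa\operatorname{sign}(\gamma+t).$$

Integration gives

$$\mathbb Ef_t=h(t),\qquad\mathbb Ef_t\gamma=d(t),\qquad\mathbb Ef_t(\gamma^2-1)=-t\,d(t).$$

We have $|t|\,d(t)\le|h(t)|$. Hence $(h^2+d^2)'=2d(h-td)$ has the sign of $t$, and so $h^2+d^2\ge1$.

The function $h_s(t)=h(t)-s\,t\,d(t)$ has the sign of $t$ and satisfies $|h_s|\ge(1-s)|h|$. Thus the continuous function $h_s/d$ takes all real values. Choose $t$ with $h_s/d=m/a$, and put $\theta=a/d$ and $f=\theta f_t$. The two equations and the last assertion follow from the formulas above. Finally,

$$\frac{f^2}{\kappa^2}\le\theta^2\le\theta^2(d^2+h^2)\le a^2+\frac{m^2}{(1-s)^2}.\qquad\square$$

**Lemma A.4.** *Let the $Q_k$ commute, and let $\eta$ be admissible. There is a random $y\in\kappa V$ with $\mathbb Ey=\mathbb E\eta$ and $\operatorname{Cov}y\succeq\operatorname{Cov}\eta$. In particular, $\mathbb Eq(\eta)\le\mathbb Eq(y)$ for every convex quadratic $q$.*

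*Proof.* After an orthogonal change of variables, all $Q_k$ are diagonal. Put $\sigma_\ell=(\mathbb E\eta_\ell^2)^{1/2}$. If $\eta_\ell$ is constant, let $y_\ell=\eta_\ell$. Otherwise write $\eta_\ell=\sigma_\ell(m_\ell+a_\ell\gamma_\ell)$, with $a_\ell=\sqrt{1-m_\ell^2}$ and $\gamma_\ell$ standard normal. Let $y_\ell=\sigma_\ell f(\gamma_\ell)$, with $f$ from Lemma A.3 for $(m_\ell,0)$.

Then $y_\ell^2\le\kappa^2\sigma_\ell^2$, so $y^TQ_ky\le\kappa^2\,\mathbb E\eta^TQ_k\eta\le\kappa^2$. Each nonzero difference $y_\ell-\eta_\ell$ is a function of $\gamma_\ell$ that is orthogonal to $1$ and to $\gamma_\ell$. Since $\mathbb E[\eta_j\mid\gamma_\ell]$ is affine in $\gamma_\ell$, the vector $y-\eta$ is centered and uncorrelated with $\eta$. Therefore $\operatorname{Cov}y=\operatorname{Cov}\eta+\operatorname{Cov}(y-\eta)$. □

## References

[1] N. Alon and A. Naor, *Approximating the cut-norm via Grothendieck's inequality*, SIAM J. Comput., 35 (2006), pp. 787–803.

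[2] E. Balas, S. Ceria, and G. Cornuéjols, *A lift-and-project cutting plane algorithm for mixed 0–1 programs*, Math. Program., 58 (1993), pp. 295–324.

[3] B. Barak, P. Raghavendra, and D. Steurer, *Rounding semidefinite programming hierarchies via global correlation*, in Proc. 52nd IEEE FOCS, 2011.

[4] A. Ben-Tal, L. El Ghaoui, and A. Nemirovski, *Robust Optimization*, Princeton University Press, 2009.

[5] A. Ben-Tal, A. Nemirovski, and C. Roos, *Robust solutions of uncertain quadratic and conic-quadratic problems*, SIAM J. Optim., 13 (2002), pp. 535–560.

[6] D. Bertsimas and M. Sim, *Tractable approximations to robust conic optimization problems*, Math. Program., 107 (2006), pp. 5–36.

[7] O. Boni, A. Ben-Tal, and A. Nemirovski, *Robust solutions to conic quadratic problems and their applications*, Optim. Eng., 9 (2008), pp. 1–18.

[8] J. Briët, O. Regev, and R. Saket, *Tight hardness of the non-commutative Grothendieck problem*, Theory Comput., 13 (2017), article 15.

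[9] S. Burer and K. M. Anstreicher, *Applications of the Lorentz positive cone in nonconvex quadratic optimization*, arXiv:2609.32017, 2026.

[10] R. Hildebrand, *An LMI description for the cone of Lorentz-positive maps II*, Linear Multilinear Algebra, 59 (2011), pp. 719–731.

[11] A. Juditsky, G. Kotsalis, and A. Nemirovski, *Tight computationally efficient approximation of matrix norms with applications*, arXiv:2110.04389, 2021.

[12] A. Nemirovski, C. Roos, and T. Terlaky, *On maximization of quadratic form over intersection of ellipsoids with common center*, Math. Program., 86 (1999), pp. 463–473.

[13] Yu. Nesterov, *Semidefinite relaxation and nonconvex quadratic optimization*, Optim. Methods Softw., 9 (1998), pp. 141–160.

[14] I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab., 22 (1994), pp. 1679–1706.

[15] P. Raghavendra and N. Tan, *Approximating CSPs with global cardinality constraints using SDP hierarchies*, in Proc. 23rd ACM–SIAM SODA, 2012.

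[16] C. W. Scherer and C. W. J. Hol, *Matrix sum-of-squares relaxations for robust semi-definite programs*, Math. Program., 107 (2006), pp. 189–211.

[17] J. Zhen, F. J. C. T. de Ruiter, E. Roos, and D. den Hertog, *Robust optimization for models with uncertain second-order cone and semidefinite programming constraints*, INFORMS J. Comput., 34 (2022), pp. 196–210.
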